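# Efficient and Tail-Accurate Copula Regression for Bivariate Interval-Censored Data under Outcome-Dependent Visits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sun and Ding (2021) proved that a sieve maximum likelihood estimator is asymptotically normal and efficient in a copula transformation model for bivariate interval-censored data with smooth baseline functions. Using a new estimator, we weaken the hypotheses and strengthen the conclusion. Examinations may be scheduled by an arbitrary unknown rule that reacts to earlier findings on either event. Neither the baseline functions nor the law of the visits need be smooth, and visits may be arbitrarily close. The central limit theorem is replaced by a relative error bound: the tail probability of the studentized estimator at $x$, divided by the normal tail, is $1+O\{(1+x)n^{-1/6}\log^3 n\}$ for $0\le x\le n^{1/6}/\log^3 n$. Apart from the logarithm, this is Cramér's range for a sample mean. The variance is locally minimax both at fixed significance levels and at levels tending to zero. Under the customary separation conditions, the estimator has the efficient influence function.

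*Keywords:* Bivariate; Copula; Interval-censored; Moderate deviations; Outcome-dependent visits; Semiparametric efficiency.

## 1. Introduction

In a study of a bilateral disease, each patient has two correlated progression times, and each time is located only between two examinations. The examinations need not follow a fixed calendar. Once one eye has progressed, a clinician may recall the patient sooner to check the other, or the patient may leave the study. The joint likelihood remains valid under such rules (Grüger and others, 1991), although the marginal likelihoods need not. This complication is specific to multivariate data. With one event, all visits before it follow the same negative history, so an adaptive rule is equivalent to a schedule drawn in advance.

Sun and Ding (2021) joined two semiparametric transformation models by a two-parameter copula and approximated the baseline functions by Bernstein polynomials. Their Theorem 2 gives asymptotic normality and efficiency of the regression and dependence parameters when the baselines are smooth on a compact interval. Their application is a genome-wide scan at level $5\times10^{-8}$. Convergence in distribution does not control the relative error of a tail probability that tends to zero, so this use calls for a stronger theorem.

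Most efficiency results for interval-censored regression take one of two routes. One is sieve likelihood (Huang and Rossini, 1997; Zhou and others, 2017; Hu and others, 2017; Wu and Halabi, 2026). The other is nonparametric maximum likelihood (Zeng and others, 2016, 2017; Deng and others, 2026). The conditions of Zeng and others (2016) are representative. They include a continuously differentiable baseline, a schedule independent of the event time given the covariates, a minimum gap between visits, and twice differentiable visit densities. The last condition makes the least favorable direction smooth. We know of no relative error bound for normal tails in this literature.

A third route corrects a preliminary estimator by a weighted sum of residuals. Hirshberg and Wager (2021), whose method is closest to ours, showed that balancing weights can give efficiency with no smoothness of the optimal weight function. See also Chernozhukov and others (2022), who balance a dictionary of functions, and Gu and others (2026). Hirshberg and Wager estimate linear functionals of a regression function and condition on the design. We cannot condition on the visits, because they depend on the outcomes.

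We therefore write the likelihood as a sequence of binary experiments and learn the weights one subject at a time. The learning rule is the exponential weights method for games (Freund and Schapire, 1999), followed by averaging (Cesa-Bianchi and others, 2004). Deshpande and others (2018) used sequentially constructed weights in adaptive linear models, and our sample splitting follows Bickel (1982). Two arguments make these tools work here. A triangular structure in the examination history yields bounded weights that are exactly orthogonal to the baseline functions, under any visit rule. Balancing all intervals of time then reduces the bias to order $n^{-2/3}$, up to logarithms, outside an exponentially small event.

Section 2 describes the model and the visit rules. Section 3 gives the estimator and the theorems, and Section 4 discusses their scope. The regularity conditions and proofs are in the Appendices.

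## 2. Notation and Likelihood

### 2.1 Copula model with transformation margins

Given covariates $Z=(Z_1,Z_2)$, the event times $(T_1,T_2)$ have joint survival function $C_\eta\{S_1(t_1\mid Z),S_2(t_2\mid Z)\}$, where
$$
S_j(t\mid Z)=\exp[-G_j\{e^{Z_j^T\beta}\Lambda_j(t)\}]=1-F_j\{H_j(t)+Z_j^T\beta\}.
$$
Here $F_j(s)=1-\exp\{-G_j(e^s)\}$ is known and $H_j=\log\Lambda_j$ is unknown. Margin-specific coefficients are obtained by padding $Z_j$ with zeros. Our results cover any copula family satisfying Condition 1, including that of Sun and Ding,
$$
C_\eta(u_1,u_2)=\Big[1+\big\{(u_1^{-1/\kappa}-1)^{1/\alpha}+(u_2^{-1/\kappa}-1)^{1/\alpha}\big\}^{\alpha}\Big]^{-\kappa},\qquad \eta=(\alpha,\kappa). \tag{2.1}
$$

Write $b=(\beta^T,\eta^T)^T\in\mathcal B\subset\mathbb R^d$ and $\theta=(b,H_1,H_2)$. The parameter set $\Theta$ allows all nondecreasing $H_j:(0,\infty)\to[-\infty,\infty]$. For a rectangle $A$, let $p_\theta(A)$ be its probability given $Z$, computed with $S_j(0\mid Z)=1$ and $S_j(\infty\mid Z)=0$.

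### 2.2 Outcome-dependent examination plans

An examination of margin $j$ at time $t$ reveals whether $T_j\le t$. At every stage, $(T_1,T_2)$ is known to lie in a rectangle, initially the whole quadrant.

A *plan* is a finite binary tree. Each internal node carries the current rectangle $A$, a margin $j$, and a time $t$ interior to the $j$th side of $A$. Its children carry $A^-=A\cap\{t_j\le t\}$ and $A^+=A\setminus A^-$. Each subject has a random plan, independent of $(T_1,T_2)$ given $Z$, and follows the branch containing $(T_1,T_2)$. The joint law $Q$ of $Z$ and the plan is unknown. Since different branches may prescribe different visits, the visits actually made can depend on both event times.

Any schedule fixed in advance defines a plan: list its examinations chronologically and omit those whose result is already known. Thus case 1, case 2 and mixed-case censoring are included.

For each of $n$ independent subjects we observe only $Z$ and the branch followed. This consists of margins $J_k$, times $U_k$ and results $Y_k=1\{T_{J_k}\le U_k\}$, for $k=1,\dots,K$. Let
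$$
W_k=(Z,J_1,U_1,Y_1,\dots,Y_{k-1},J_k,U_k)
$$
be the history just before the $k$th result, and let $A_k$ be the rectangle at that moment. A *rule* is a measurable function $\gamma(W_k)$ of the history.

### 2.3 Joint likelihood and information

The conditional probability of $Y_k=1$ given $W_k$ is $\pi_k(\theta)=p_\theta(A_k^-)/p_\theta(A_k)$, with $0/0=0$. A subject's likelihood is therefore
$$
\prod_{k=1}^K\pi_k(\theta)^{Y_k}\{1-\pi_k(\theta)\}^{1-Y_k}=p_\theta(A_{K+1}).
$$
The final rectangle $A_{K+1}$ is the product of the two censoring intervals, so this is the likelihood of Sun and Ding.

A *direction* is a pair $e=(v,h)$, with $v\in\mathbb R^d$ and Borel functions $h=(h_1,h_2)$. Let $\dot\pi_k^\theta[v,h]$ be the derivative of $\pi_k$ along $(b+sv,H+sh)$ at $s=0$. It involves only finitely many values of $h$. A superscript $0$ denotes evaluation at a fixed point $\theta_0$, and $E_0$ denotes expectation under $(\theta_0,Q_0)$. The score there is
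$$
\dot\ell[v,h]=\sum_k\frac{\dot\pi_k^0[v,h]\,(Y_k-\pi^0_k)}{\pi^0_k(1-\pi^0_k)}.
$$

For an integer $N\ge2$, call examination $k$ *$N$-regular at $\theta$* if
$$
|Z|\le N,\qquad k\le N,\qquad p_\theta(A_l^\pm)\ge 1/N\quad\text{for all } l\le k.
$$
This property is determined by $W_k$, and it is inherited by earlier examinations. Let $\chi_{Nk}$ be its indicator at $\theta_0$, and define the matrix $I_N$ by
$$
v^TI_Nv=\inf_{h\text{ bounded}}E_0\sum_k\chi_{Nk}\frac{\dot\pi^0_k[v,h]^2}{\pi^0_k(1-\pi^0_k)}. \tag{2.2}
$$
This is the efficient information when follow-up stops before the first irregular examination. It increases with $N$ and is eventually nonsingular (Lemma 2). We fix $a\ne0$, take $a^Tb$ as the target, and put
$$
V=\lim_{N\to\infty}a^TI_N^{-1}a .
$$

## 3. Estimation and Inference

### 3.1 Preliminary estimator

Set
$$
m=\lfloor n/\log n\rfloor,\qquad \epsilon=m^{-1/3},\qquad \lambda=m^{1/2}/\log^2n,
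$$
and choose integers $M=M_n\to\infty$ with $M\log M=o(\log\log n)$. Split the subjects into three auxiliary subsamples of size $m$ and a main sample of size $n'=n-3m$.

Let $\omega_k=1\{k\le M,\ |Z|\le M\}$. We compare two parameters by
$$
\Gamma(\theta,\theta')=\sum_k\omega_k\,p_\theta(A_k)^2p_{\theta'}(A_k)^2\big[\{Y_k-\pi_k(\theta)\}^2-\{Y_k-\pi_k(\theta')\}^2\big].
$$
The weights cancel the denominators of the $\pi_k$, so $\Gamma$ is a polynomial in rectangle probabilities. With $\mathbb P_m$ the empirical measure of the first subsample, let $\tilde\theta$ be a measurable minimizer of
$$
\theta\mapsto\sup_{\theta'\in\Theta}\mathbb P_m\Gamma(\theta,\theta').
$$
Only finitely many values of $H_j$ enter, so the minimum is attained by compactness. This use of an antisymmetric comparison is borrowed from Baraud and others (2017).

Call an examination *active* if it is $M$-regular at $\tilde\theta$, and let $\sum'_k$ denote summation over active examinations. Write $\tilde\pi_k=\pi_k(\tilde\theta)$ and $\dot\pi_k=\dot\pi_k^{\tilde\theta}$.

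### 3.2 Estimation procedure

For a rule $\gamma$ and a direction $e=(v,h)$, define a subject's variance contribution and imbalance by
$$
s(\gamma)=\sum\nolimits_k'\gamma(W_k)^2\tilde\pi_k(1-\tilde\pi_k),\qquad
g(\gamma,e)=\sum\nolimits_k'\gamma(W_k)\dot\pi_k[e]-a^Tv .
$$

1. **Form a dictionary.** Let $\hat\mu_j(B)$ be the average, over the second subsample, of the number of active examinations of margin $j$ with times in $B$. These times form the $j$th *grid*. The dictionary $\mathcal E$ consists of the following directions and their negatives:
   - $(v,0)$, where $v$ is a coordinate vector;
   - $(0,h)$, where $h_j=1_B/\{\hat\mu_j(B)+\epsilon\}^{1/2}$ and $h_{3-j}=0$. Here $j=1,2$, and $B\subset(0,\infty)$ is any interval whose endpoints are grid points, $0$ or $\infty$. Open, closed and half-open intervals and single points are all allowed.

2. **Learn the weights.** Go through the subjects $i=1,\dots,m$ of the third subsample. Form the probability vector and mean direction
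$$
w_i(e)\propto\exp\Big\{m^{-1/2}\sum_{i'<i}g_{i'}(e)\Big\},\qquad \bar e_i=\sum_{e\in\mathcal E}w_i(e)\,e .
$$
Let $\gamma_i$ vanish at inactive examinations. At active ones, let it equal
$$
-\frac{\lambda\,\dot\pi_k[\bar e_i]}{2\tilde\pi_k(1-\tilde\pi_k)}\quad\text{truncated to }[-M,M].
$$
Then let $g_i(e)$ be $g(\gamma_i,e)$ evaluated on subject $i$. At the end, put $\hat\gamma=m^{-1}\sum_i\gamma_i$.

3. **Correct the preliminary estimator.** Put $\hat\psi=\sum_k'\hat\gamma(W_k)(Y_k-\tilde\pi_k)$. Let $\bar\psi$ and $\hat\sigma^2$ be its mean and variance in the main sample. The estimator of $a^Tb$ is
$$
\hat b_a=a^T\tilde b+\bar\psi .
$$

These three steps are explicit and require no model for the visits.

### 3.3 Asymptotic properties

Conditions 1–4 are stated in Appendix A. Condition 1 concerns the known model. Condition 2 says that the $H_{0j}$ are strictly increasing, and Condition 3 says that $b$ is identifiable.

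We let the true law $P_n$ correspond to $(\theta_n,Q_n)$. We write $P_n\to P_0$ if $b_n\to b_0$, $H_{nj}\to H_{0j}$ pointwise, and $Q_n\to Q_0$ in total variation. A fixed law is a special case. Put
$$
\xi_n=\sqrt{n'}\,(\hat b_a-a^Tb_n)/\hat\sigma,\qquad r_n=n^{-1/6}\log^3n .
$$

**Theorem 1 (Normal approximation in the tails).** *Suppose that Conditions 1–3 hold and $P_n\to P_0$. Then, for either sign and uniformly in $0\le x\le 1/r_n$,*
$$
\frac{P_n(\pm\xi_n>x)}{1-\Phi(x)}=1+O\{(1+x)r_n\}.
$$
*Moreover, for every $\delta>0$, $P_n(\hat\sigma^2>V+\delta)=O\{\exp(-n^{1/3}/\log n)\}$.*

In particular, $\xi_n$ is asymptotically standard normal, with Kolmogorov distance $O(r_n)$. The baselines may be discontinuous, and the visit times may be discrete or singular. No moments of $Z$ or $K$ are needed.

The next result shows that $V$ cannot be reduced. Let $\mathcal N_\delta$ be the set of laws for which $|b-b_0|$, $\sup_{j,t}|H_j(t)-H_{0j}(t)|$ and $\|Q-Q_0\|_{TV}$ are all at most $\delta$.

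**Theorem 2 (Optimality at fixed and vanishing levels).** *Suppose that Conditions 1–3 hold. Let $x>0$, and let $x_n\to\infty$ with $x_nr_n\to0$. For every $\delta>0$ and every sequence of estimators $\check b_a$,*
$$
\liminf_n\ \sup_{P\in\mathcal N_\delta}P(\sqrt n\,|\check b_a-a^Tb|>x)\ \ge\ 2\{1-\Phi(x/\sqrt V)\},
$$
$$
\liminf_n\ x_n^{-2}\log\sup_{P\in\mathcal N_\delta}P(\sqrt n\,|\check b_a-a^Tb|>x_n)\ \ge\ -\frac1{2V},
$$
*where $1/0=\infty$. For $\hat b_a$, both reverse inequalities hold with $\lim_{\delta\to0}\limsup_n$ in place of $\liminf_n$.*

Condition 4 holds for bounded covariates and separated visits in a compact window. Under it, $I_N$ equals the usual efficient information $I=E_0\ell^{*\otimes2}$ for large $N$. Here $\ell^*$ is the score for $b$ minus its projection on the closure of the scores $\dot\ell[0,h]$. Let $\hat b$ be the vector obtained by running the procedure for each coordinate, and let $\mathbb P_n$ be the empirical measure of all subjects.

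**Theorem 3 (Asymptotic linearity and efficiency).** *Suppose that Conditions 1–4 hold. Under $P_0$,*
$$
\sqrt n(\hat b-b_0)=I^{-1}\sqrt n\,\mathbb P_n\ell^*+o_p(1)\ \to_d\ N(0,I^{-1}),
$$
*and the sample covariance matrix of the $d$ functions $\hat\psi$ is consistent for $I^{-1}$.*

This is the expansion in Theorem 2 of Sun and Ding (2021), now with outcome-dependent visits and without smoothness. It comes with a consistent variance estimator, whereas they describe theirs as heuristic. The Clayton boundary $\alpha_0=1$ is allowed, since $\hat b$ is not constrained to $\mathcal B$.

### 3.4 Large-scale testing

To test $a^Tb=0$, use the $p$-value $2\{1-\Phi(\sqrt{n'}|\hat b_a|/\hat\sigma)\}$. By Theorem 1, the test at level $\nu_n$ has type I error $\nu_n\{1+o(1)\}$ whenever
$$
\log(1/\nu_n)=o(n^{1/3}/\log^6n).
$$
This holds uniformly over any family of null laws in which every sequence has a subsequence converging to a law that satisfies Conditions 2 and 3. Over such a family, the Bonferroni correction is asymptotically valid for $\exp\{o(n^{1/3}/\log^6n)\}$ tests, however they depend on each other.

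## 4. Conclusion and Discussion

Efficient inference in this model needs neither smooth baselines nor a smooth or prearranged visit process. The normal approximation can also be made accurate nearly as far into the tails as for a sample mean, where it fails at order $n^{1/6}$ if the summands are skewed.

The results have several limits. They concern a new estimator, and we make no claim about the sieve estimator under our conditions. The method uses the dates of the negative examinations preceding each event, while maximum likelihood uses only the final intervals. Without Condition 4, optimality is in the minimax sense of Theorem 2, and we do not claim that $V$ equals the pointwise information bound. Finally, the preliminary optimization is not convex, and the tuning sequences were chosen for the proofs. We have not studied performance in finite samples.

## Appendix A. Regularity conditions

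**Condition 1.** The set $\mathcal B$ is compact and convex, with nonempty interior. For some constant $c$:

(a) $F_j$ is a distribution function with a positive, continuously differentiable density $f_j$ satisfying
$$
|f_j'|\le c,\qquad f_j(s)\le c/(1+s^2),\qquad f_j\ge\{F_j(1-F_j)\}^c/c .
$$

(b) $C_\eta(u_1,u_2)$ is twice continuously differentiable in $(\eta,u_1,u_2)$ for $(u_1,u_2)\in(0,1)^2$. On $[\delta,1-\delta]^2$, for every $\delta\in(0,1/2)$, its first and second derivatives are bounded by $c\delta^{-c}$ and its density is at least $\delta^c/c$.

**Condition 2.** Each $H_{0j}$ is finite and strictly increasing on $(0,\infty)$.

**Condition 3.** (a) If $\theta\in\Theta$ and $p_\theta(A_{K+1})=p_{\theta_0}(A_{K+1})$ $P_0$-almost surely, then $b=b_0$. (b) If $\dot\ell[v,h]=0$ $P_0$-almost surely, then $v=0$.

**Condition 4** (Theorem 3 only). For some $N$, $P_0$-almost surely every examination is $N$-regular at $\theta_0$.

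Condition 1(a) holds for the Box–Cox and logarithmic transformations. Condition 1(b) holds for (2.1) on compact subsets of $(0,1]\times(0,\infty)$. To see this, put $x_j=u_j^{-1/\kappa}-1$ and $r=(x_1^{1/\alpha}+x_2^{1/\alpha})^\alpha$. On $[\delta,1-\delta]^2$ these quantities lie between $\delta^c/c$ and $c\delta^{-c}$. The bounds then follow from $C_\eta=(1+r)^{-\kappa}$ and its density
$$
\kappa^{-1}(u_1u_2)^{-1-1/\kappa}(x_1x_2)^{1/\alpha-1}r^{1-2/\alpha}(1+r)^{-\kappa-2}\{1/\alpha-1+(\kappa+1/\alpha)r\}.
$$

For (2.1) with schedules fixed in advance, two requirements suffice for Condition 3. First, no $v\neq0$ makes $Z_j^Tv$ a function of the visit time in both margins. This identifies $\beta$ from the marginal probabilities. Second, the support of the pair $(S_1,S_2)$ at the visit times contains an open set or a diagonal segment. By analyticity, this identifies
$$
C_\eta(u,u)=\{1+2^\alpha(u^{-1/\kappa}-1)\}^{-\kappa}\qquad(0<u<1).
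$$
Its endpoint slopes $2^{-\alpha\kappa}$ and $2^\alpha$ determine $\eta$, with nonsingular Jacobian.

Under Conditions 1 and 2, every nondegenerate rectangle has positive probability. Hence all nodes of a given plan are $N$-regular at $\theta_0$ for large $N$. Condition 4 holds if $Z$ is bounded, the examination times lie in a compact subset of $(0,\infty)$, and examinations of the same margin are at least a fixed distance apart.

## Appendix B. Auxiliary results

Assume Conditions 1–3 and $P_n\to P_0$. The laws of one observation then converge in total variation. The symbol $E$ denotes expectation over a new subject from $P_n$, with the auxiliary data held fixed.

The letter $c$ denotes a constant, and $c_N$ denotes a bound of the form $N^{cN}$. Both may change from line to line. We write $x\lesssim y$ if $x\le(\log n)^{o(1)}y$ with a nonrandom factor, so that $c_M\lesssim1$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O\{\exp(-n^{1/3}/\log n)\}$. A failure probability of $n^c\exp\{-1/(c_M\epsilon)\}$ is small enough for this.

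We use the following standard results.

**(F1)** Monotone functions into $[0,1]$ have bracketing entropy at most $c/\delta$ in $L_2$ of any probability measure (van der Vaart and Wellner, 1996, Theorem 2.7.5).

**(F2)** Let a pointwise separable class of functions be bounded by $B$ and have second moments below $\delta^2$. Let $\mathcal J=\int_0^\delta\{1+\log N_{[\,]}(u)\}^{1/2}du$ be its $L_2$ bracketing integral. With probability at least $1-e^{-t}$,
$$
\sup_f|(\mathbb P_m-E)f|\le c\Big\{\frac{\mathcal J}{\sqrt m}+\frac{B\mathcal J^2}{m\delta^2}+\delta\sqrt{\frac tm}+\frac{Bt}m\Big\}.
$$
This combines Lemma 3.4.2 of van der Vaart and Wellner (1996) with Bousquet (2002).

**(F3)** The average of $m$ martingale differences, bounded by $B$ and with conditional variances at most $\varsigma^2$, is at most $c(\varsigma\epsilon+B\epsilon^2)$ in absolute value with probability at least $1-2e^{-1/\epsilon}$ (Freedman, 1975).

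**(F4)** Let $\zeta_i\in[0,B]$ be adapted, with conditional means $\bar\zeta_i$, and let $0<\delta<1$. Each of the inequalities
$$
\sum\zeta_i\ge(1-\delta)\sum\bar\zeta_i-\frac{B}{\delta\epsilon},\qquad \sum\zeta_i\le2\sum\bar\zeta_i+\frac B\epsilon
$$
holds with probability at least $1-e^{-1/\epsilon}$. Indeed, the conditional mean of $e^{u\zeta_i/B}$ is at most $\exp\{(e^u-1)\bar\zeta_i/B\}$. Apply Markov's inequality with $u=-\delta$ and $u=1$.

Finally, define
$$
\Delta_k(\theta,\theta')=p_\theta(A_k)p_{\theta'}(A_k)\{\pi_k(\theta)-\pi_k(\theta')\},\qquad
\rho_n(\theta)^2=E\sum_k\omega_k\Delta_k(\theta,\theta_n)^2 .
$$

**Lemma 1 (Triangular structure).** *Let examination $k$ be $N$-regular at $\theta'$.*

*(i) For $i\le k$ and every direction,*
$$
\dot\pi_i^{\theta'}[v,h]=q_{i0}^Tv+\sum_{l=1}^iq_{il}\,h_{J_l}(U_l),
$$
*with coefficients determined by $W_i$. The vectors $q_{i0}$, the triangular matrix $(q_{il})_{1\le i,l\le k}$ and its inverse have norm at most $c_N$.*

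*(ii) There is $R_N\le N^c$, depending only on $N$ and the known model, with the following property. For $\theta\in\Theta$, put $v=b-b'$ and $D=\sum_{l\le k}|\Delta_l(\theta,\theta')|$. Let $h_j$ be the difference of $H_j$ and $H_j'$ after each is truncated to $[-R_N,R_N]$. Then*
$$
|\pi_k(\theta)-\pi_k(\theta')|\le c_ND,\qquad |h_{J_k}(U_k)|\le c_N(D+|v|),
$$
$$
|\pi_k(\theta)-\pi_k(\theta')-\dot\pi_k^{\theta'}[v,h]|\le c_N(D+|v|)^2 .
$$

*(iii) If examination $k$ is also $N$-regular at $\theta$, the coefficients in (i) at $\theta$ and at $\theta'$ differ by at most $c_N(D+|v|)$.*

*Proof.* Put $y_l=H_{J_l}(U_l)$. Every finite positive endpoint of $A_i$ is an earlier examination time, so $\pi_i$ is a function of $(b,y_1,\dots,y_i)$.

Regularity gives $F_{J_l}(y_l'+Z_{J_l}^T\beta')\in[1/N,1-1/N]$. By Condition 1(a), $|y_l'|\le R_N-1$ for a suitable $R_N\le N^c$. Consider a box of radius $N^{-c}$ about $(b',y')$, with $b\in\mathcal B$. For large $c$, the marginal probabilities stay in $[1/(2N),1-1/(2N)]$ on this box, and the probabilities of $A_l^\pm$ stay above $1/(2N)$. The first and second derivatives of $\pi_i$ are therefore bounded there by a fixed power of $N$.

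The derivative $\partial\pi_i/\partial y_i$ equals $f_{J_i}/p_\theta(A_i)$ times the integral of the copula density across the other side of $A_i$. On the probability scale, that side has length at least $1/N$. It thus contains a subinterval of $[1/(4N),1-1/(4N)]$ of length $1/(2N)$. Condition 1 gives $\partial\pi_i/\partial y_i\ge N^{-c}$ on the box. Forward substitution over at most $N$ rows proves (i).

For (ii), note that $p_\theta(A_l)$ is a product of factors $\pi_i(\theta)$ or $1-\pi_i(\theta)$ with $i<l$. Hence
$$
|p_\theta(A_l)-p_{\theta'}(A_l)|\le\sum_{i<l}|\pi_i(\theta)-\pi_i(\theta')| .
$$
If $D\le1/(4N^3)$, induction on $l$ gives $p_\theta(A_l)\ge1/(2N)$ and $|\pi_l(\theta)-\pi_l(\theta')|\le2N^2|\Delta_l|$. For larger $D$, the first bound is trivial.

Next, $\pi_l$ is nondecreasing in $y_l$ and has slope at least $N^{-c}$ in the box. It follows that
$$
|y_l-y_l'|\le N^c\Big(D+|v|+\max_{i<l}|y_i-y_i'|\Big)
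$$
whenever the right side is smaller than the radius of the box. Suppose that $D+|v|\le1/c_N$ for a sufficiently large $c_N$. Iteration then shows that $(b,y)$ lies in the box and that $\max_l|y_l-y_l'|\le c_N(D+|v|)$. The truncation has no effect at these values, and Taylor's theorem gives the rest of (ii) and (iii). If $D+|v|>1/c_N$, these bounds hold because their left sides are at most $c_N$. ∎

**Lemma 2 (Exactly balanced weights).** *Let $\Theta_n=\{\theta':\rho_n(\theta')\le n^{-1/4}\}$.*

*(i) $I_N$ is nonsingular for large $N$.*

*(ii) $\sup_{\theta'\in\Theta_n}|b'-b_0|\to0$.*

*(iii) For every $\delta>0$ there is $N'$ with the following property. For all large $n$ and all $\theta'\in\Theta_n$, some $\mathbb R^d$-valued rule $\gamma^*$ is bounded by $N'$, vanishes at examinations that are not $N'$-regular at $\theta'$, and satisfies*
$$
E\sum_k\gamma^*(W_k)\dot\pi_k^{\theta'}[v,h]=v\quad\text{for all }v\text{ and all bounded }h, \tag{B.1}
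$$
$$
E\sum_k\{a^T\gamma^*(W_k)\}^2\pi_k(\theta')\{1-\pi_k(\theta')\}\le V+\delta. \tag{B.2}
$$

*Proof.* (i) The null spaces of the $I_N$ decrease. If none is trivial, some $v\neq0$ lies in all of them. By Lemma 1(i), a minimizing sequence in (2.2) is Cauchy in $L_2$ of the mean measure of the $N$-regular examination times. Its limit $h^N$ satisfies $\chi_{Nk}\dot\pi_k^0[v,h^N]=0$ almost surely, and it is the only solution in that space. The $h^N$ are therefore consistent as $N$ grows. Put $h=\lim h^N$ where the limit exists and $h=0$ elsewhere. Then $\dot\ell[v,h]=0$ almost surely, contrary to Condition 3(b).

(ii) For this part and the next, it suffices to treat an arbitrary sequence $\theta'_n\in\Theta_n$. For each $k$, $\Delta_k(\theta_n',\theta_0)\to0$ in $P_0$-probability. By Helly's theorem, every subsequence has a further subsequence converging pointwise to some $\theta^*\in\Theta$. Then $\Delta_k(\theta^*,\theta_0)=0$ almost surely for all $k$. Induction along the branch gives $p_{\theta^*}(A_k)=p_{\theta_0}(A_k)$ for $k\le K+1$. Condition 3(a) yields $b^*=b_0$.

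(iii) Fix $N$ with $a^TI_N^{-1}a<V+\delta/2$. Consider the Hilbert space of rules that vanish where $\chi_{Nk}=0$, with squared norm $E_0\sum_k\gamma(W_k)^2\pi_k^0(1-\pi_k^0)$. Multiply the vector of projection residuals in (2.2) by $I_N^{-1}$. This gives a vector rule $\gamma^1$ such that
$$
E_0\sum_k\gamma^1(W_k)\dot\pi^0_k[v,h]=v,
$$
and $a^T\gamma^1$ has squared norm $a^TI_N^{-1}a$. Choose a bounded rule $\gamma^2$ within distance $\delta'$ of $\gamma^1$.

Let $\chi'_k$ indicate that examination $k$ is both $N$-regular at $\theta_0$ and $2N$-regular at $\theta_n'$. By Lemma 1(ii), $\chi_k'-\chi_{Nk}\to0$ in probability. Where $\chi'_k=1$, Lemma 1(iii) shows that the coefficients at $\theta'_n$ converge boundedly in probability to those at $\theta_0$. Define
$$
\mathcal L[v,h]=E\sum_k\chi_k'\gamma^2(W_k)\dot\pi_k^{\theta_n'}[v,h],\qquad \|h\|_*^2=E\sum_k\chi'_k\,|h_{J_k}(U_k)|^2 .
$$
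Convergence in total variation now gives, uniformly in the direction,
$$
|\mathcal L[v,h]-v|\le c_N\delta'(|v|+\|h\|_*)+o(1)(|v|+\|h\|_\infty). \tag{B.3}
$$

Regularity is inherited by earlier examinations, so
$$
|\mathcal L[0,h]|\le c_N\|\gamma^2\|_\infty\, E\sum_k\chi_k'|h_{J_k}(U_k)| .
$$
By the Radon–Nikodym theorem, there are vector functions $\varphi_1,\varphi_2$, bounded uniformly in $n$, with
$$
\mathcal L[0,h]=E\sum_k\chi'_k\varphi_{J_k}(U_k)h_{J_k}(U_k).
$$
Taking $v=0$ and $h$ equal to each coordinate of $\varphi$ in (B.3) shows that $\|\varphi\|_*\le c_N\delta'+o(1)$.

Let $(q^{kl})$ be the inverse of the triangular matrix at $\theta_n'$, and put
$$
\gamma^3(W_l)=E\Big\{\sum_{k\ge l}\chi_k'\varphi_{J_k}(U_k)\,q^{kl}\ \Big|\ W_l\Big\}.
$$
This rule is bounded uniformly in $n$, vanishes where $\chi'_l=0$, and has $L_2$ norm at most $c_N\|\varphi\|_*$. Since $h_{J_k}(U_k)=\sum_{l\le k}q^{kl}\dot\pi_l^{\theta'_n}[0,h]$, we have
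$$
E\sum_l\gamma^3(W_l)\dot\pi_l^{\theta_n'}[0,h]=\mathcal L[0,h].
$$

The rule $\chi'\gamma^2-\gamma^3$ therefore satisfies (B.1) with right side $B_nv$, where the matrix $B_n$ is within $c_N\delta'+o(1)$ of the identity. Set $\gamma^*=B_n^{-1}(\chi'\gamma^2-\gamma^3)$. Then (B.1) holds. The left side of (B.2) is at most $a^TI_N^{-1}a+O(\delta')+o(1)$, which is below $V+\delta$ for a small fixed $\delta'$ and large $n$. Finally, choose $N'$ larger than $2N$ and the bound on $\gamma^*$. Neither depends on the sequence $\theta'_n$. ∎

Let $\mu_j(B)=E\sum_k'1\{J_k=j,\ U_k\in B\}$. Write $\|h\|^2=\sum_j\int h_j^2\,d\mu_j$, and let $\|h\|_{BV}$ be the sum of the supremum norms and total variations of $h_1$ and $h_2$.

**Lemma 3 (Preliminary estimator).** *W.o.p., $\rho_n(\tilde\theta)\lesssim\epsilon$, and there is a direction $e^\circ=(v^\circ,h^\circ)$, determined by the first subsample, such that $v^\circ=b_n-\tilde b$ and*
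$$
|v^\circ|+\|h^\circ\|\lesssim\epsilon,\qquad \|h^\circ\|_{BV}\lesssim1,
$$
$$
E\sum\nolimits_k'\{\pi_k(\theta_n)-\tilde\pi_k\}^2+E\sum\nolimits_k'\big|\pi_k(\theta_n)-\tilde\pi_k-\dot\pi_k[e^\circ]\big|\lesssim\epsilon^2 .
$$

*Proof.* Write $\Gamma_\theta=\Gamma(\theta,\theta_n)$. Conditioning on $W_k$ gives $E\Gamma_\theta=\rho_n(\theta)^2$. Also $|\Gamma_\theta|\le M$ and $|\Gamma_\theta|\le2\sum_k\omega_k|\Delta_k(\theta,\theta_n)|$, so $E\Gamma_\theta^2\le4M\rho_n(\theta)^2$.

Copulas are Lipschitz in their arguments. Moving the arguments into $[\delta,1-\delta]^2$ gives
$$
\|C_\eta-C_{\eta'}\|_\infty\le4\delta+c\delta^{-c}|\eta-\eta'|,
$$
so $C_\eta$ is uniformly Hölder in $\eta$. Condition 1(a) gives $f_j(s+u)\le c(1+u^2)/(1+s^2)$. Since $\Gamma_\theta$ is a polynomial in rectangle probabilities,
$$
|\Gamma_\theta-\Gamma_{\theta'}|\lesssim|b-b'|^{1/c}+\sum_k\omega_k\big|\arctan H_{J_k}(U_k)-\arctan H'_{J_k}(U_k)\big| .
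$$
By (F1), the class $\{\Gamma_\theta\}$ has bracketing entropy $\lesssim1/\delta$.

Apply (F2), with $t=1/\epsilon$, to the subclasses with $\rho_n(\theta)\le2^i\epsilon$, $i\ge0$. Only $O(\log n)$ of them are needed, since $\rho_n^2\le M$. Using $1/m=\epsilon^3$, we obtain w.o.p.
$$
|\mathbb P_m\Gamma_\theta-\rho_n(\theta)^2|\lesssim\epsilon\{\rho_n(\theta)+\epsilon\}\quad\text{for all }\theta .
$$
By the definition of $\tilde\theta$ and antisymmetry,
$$
\mathbb P_m\Gamma_{\tilde\theta}\le\sup_{\theta'}\mathbb P_m\Gamma(\theta_n,\theta')=\sup_{\theta'}(-\mathbb P_m\Gamma_{\theta'})\lesssim\epsilon^2 .
$$
These two displays give $\rho_n(\tilde\theta)\lesssim\epsilon$. In particular, $\tilde\theta\in\Theta_n$.

Take $\gamma^*$ and $N'$ from Lemma 2(iii), with $\theta'=\tilde\theta$ and $\delta=1$. Insert into (B.1) the direction from Lemma 1(ii), with $\theta=\theta_n$ and $N=N'$. This gives
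$$
|v^\circ|\le c\{\rho_n(\tilde\theta)+|v^\circ|^2\}
$$
with $c$ independent of $n$. Since $v^\circ\to0$ by Lemma 2(ii), we get $|v^\circ|\lesssim\epsilon$.

Now take $h^\circ$ from Lemma 1(ii) with $N=M$. Its components are differences of monotone functions bounded by $R_M$, so $\|h^\circ\|_{BV}\lesssim1$. The other bounds follow by taking expectations in that lemma. ∎

**Lemma 4 (Learned weights).** *(i) For every $\delta>0$, w.o.p. $Es(\hat\gamma)\le V+\delta$.*

*(ii) For any direction $e=(v,h)$ of bounded variation determined by the first subsample, w.o.p.*
$$
|Eg(\hat\gamma,e)|\lesssim\epsilon\log^2n\,\big(|v|+\|h\|+\epsilon\|h\|_{BV}\big).
$$

*Proof.* Condition on a first subsample for which Lemma 3 holds.

*Step 1: the grids.* W.o.p., for $j=1,2$,
$$
\sup_{B\text{ an interval}}|\hat\mu_j(B)-\mu_j(B)|\le\epsilon,\qquad \mu_j(B)\le M\epsilon^2\ \text{ for every interval $B$ without grid points}. \tag{B.4}
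$$
To see this, treat each $k\le M$ separately. The first bound follows from the Dvoretzky–Kiefer–Wolfowitz inequality. The second follows by a quantile transformation, since the largest spacing of $m$ uniform variables exceeds $\epsilon^2$ with probability at most $(m+1)e^{-m\epsilon^2}$.

Condition also on a second subsample satisfying (B.4). For a rule bounded by $M$, Lemma 1(i) gives
$$
|g(\gamma,e)|\lesssim|v|+\sum\nolimits_k'|h_{J_k}(U_k)| . \tag{B.5}
$$
Thus $|g(\gamma,e)|\lesssim\epsilon^{-1/2}$ and $Eg(\gamma,e)^2\lesssim1$, uniformly over $e\in\mathcal E$.

*Step 2: exponential weights.* For large $n$, $m^{-1/2}|g_i(e)|\le1$. Apply $e^x\le1+x+x^2$ to the ratios of successive normalizing constants of $w_i$. Since $g_i$ is linear in the direction,
$$
\max_{e\in\mathcal E}\sum_ig_i(e)\le\sum_ig_i(\bar e_i)+m^{1/2}\log|\mathcal E|+m^{-1/2}\sum_i\sum_{e\in\mathcal E}w_i(e)g_i(e)^2 .
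$$
Here $\log|\mathcal E|=O(\log n)$. By (F4), the double sum is w.o.p. $\lesssim m+\epsilon^{-2}\lesssim m$. Hence
$$
\lambda\max_{e\in\mathcal E}\sum_ig_i(e)\le\lambda\sum_ig_i(\bar e_i)+o(m). \tag{B.6}
$$

*Step 3: comparison with exactly balanced weights.* Let $s_i$ be $s(\gamma_i)$ evaluated on subject $i$, and let $\bar v_i$ be the first component of $\bar e_i$. On that subject, put
$$
\zeta_i=-s_i-\lambda\sum\nolimits_k'\gamma_i(W_k)\dot\pi_k[\bar e_i].
$$
At each active examination, $\gamma_i(W_k)$ minimizes $\gamma^2\tilde\pi_k(1-\tilde\pi_k)+\lambda\gamma\dot\pi_k[\bar e_i]$ over $|\gamma|\le M$. Comparison with $\gamma=0$ shows that $0\le\zeta_i\le B$, where $B\lesssim\lambda\epsilon^{-1/2}$. Note that $B/\epsilon\lesssim m/\log^2n$.

Fix $\delta\in(0,1/2)$ and take $\gamma^*$ from Lemma 2(iii) at $\tilde\theta$. For large $n$, the rule $a^T\gamma^*/(1-\delta)$ is bounded by $M$ and vanishes at inactive examinations. Comparing $\gamma_i$ with it and using (B.1) and (B.2), we find that the conditional mean of $\zeta_i$ satisfies
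$$
(1-\delta)\bar\zeta_i\ge-\frac{V+\delta}{1-\delta}-\lambda a^T\bar v_i .
$$
By (F4), w.o.p.,
$$
\sum_i\{s_i+\lambda g_i(\bar e_i)\}=-\sum_i(\zeta_i+\lambda a^T\bar v_i)\le m\,\frac{V+\delta}{1-\delta}+o(m).
$$
Together with (B.6), this gives
$$
\frac1m\sum_is_i+\lambda\max_{e\in\mathcal E}\frac1m\sum_ig_i(e)\le\frac{V+\delta}{1-\delta}+o(1).
$$
Both terms on the left are nonnegative, because $\mathcal E$ is symmetric. By convexity and (F3), $Es(\hat\gamma)\le m^{-1}\sum_is_i+o(1)$ w.o.p. As $\delta$ is arbitrary, this proves (i). We also have
$$
\max_{e\in\mathcal E}\Big|\frac1m\sum_ig_i(e)\Big|\le \frac c\lambda=c\,\epsilon^{3/2}\log^2n . \tag{B.7}
$$

*Step 4: from intervals to functions of bounded variation.* Call the grid points and the open gaps that they leave in $(0,\infty)$ *cells*. Define $\bar h_j$ on each cell as the value of $h_j$ at one point of that cell. Then $\|\bar h\|_{BV}\le\|h\|_{BV}$, and (B.4) gives
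$$
\sum_j\int|h_j-\bar h_j|\,d\mu_j\lesssim\epsilon^2\|h\|_{BV},\qquad \|h-\bar h\|\lesssim\epsilon\|h\|_{BV}. \tag{B.8}
$$

Group consecutive cells into blocks, closing a block as soon as its $\mu_j$-mass reaches $\epsilon$. There are at most $M/\epsilon$ closed blocks and at most one incomplete block. For a block $B$, let $h_B$ be the value of $\bar h_j$ on its last cell and let $t_B$ be the variation of $\bar h_j$ within it.

Summation by parts writes $\bar h_j1_B$ as $h_B1_B$ plus a combination of indicators of proper initial segments of $B$. These segments have mass below $\epsilon$, and their absolute coefficients sum to $t_B$. By (B.4), $\bar h_j1_B$ is thus a combination of dictionary elements whose absolute coefficients sum to at most
$$
|h_B|\{\mu_j(B)+2\epsilon\}^{1/2}+t_B(3\epsilon)^{1/2}.
$$
For the incomplete block, the first term is at most $\|h\|_{BV}(3\epsilon)^{1/2}$. For a closed block, the triangle inequality bounds it by
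$$
\sqrt3\,|h_B|\,\mu_j(B)^{1/2}\le\sqrt3\Big\{\Big(\int_B\bar h_j^2\,d\mu_j\Big)^{1/2}+t_B\epsilon^{1/2}\Big\}.
$$
Sum over blocks and apply the Cauchy–Schwarz inequality. The direction $\bar e=(v,\bar h)$ is then a combination of dictionary elements with total absolute coefficient
$$
\lesssim|v|+\epsilon^{-1/2}\|\bar h\|+\epsilon^{1/2}\|h\|_{BV}.
$$
By (B.7) and (B.8), $m^{-1}\sum_ig_i(\bar e)$ obeys the bound in (ii).

The direction $\bar e$ does not depend on the third subsample, and $g$ is affine in the rule. So $m^{-1}\sum_ig_i(\bar e)-Eg(\hat\gamma,\bar e)$ is an average of martingale differences. By (F3) and (B.5), its absolute value is w.o.p.
$$
\lesssim\epsilon(|v|+\|\bar h\|)+\epsilon^2\|h\|_{BV}.
$$
Finally, (B.5) and (B.8) give $|Eg(\hat\gamma,e-\bar e)|\lesssim\epsilon^2\|h\|_{BV}$. This proves (ii). ∎

## Appendix C. Proofs of the theorems

### Proof of Theorem 1

The bounds in this proof hold w.o.p. Given the auxiliary data, the bias of $\hat b_a$ is
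$$
a^T\tilde b+E\hat\psi-a^Tb_n=Eg(\hat\gamma,e^\circ)+E\sum\nolimits_k'\hat\gamma(W_k)\{\pi_k(\theta_n)-\tilde\pi_k-\dot\pi_k[e^\circ]\}.
$$
Lemmas 3 and 4(ii) give
$$
|a^T\tilde b+E\hat\psi-a^Tb_n|\lesssim\epsilon^2\log^2n\lesssim n^{-2/3}(\log n)^{8/3}. \tag{C.1}
$$

Let $\sigma^2$ be the conditional variance of $\hat\psi$, and put $\psi^\circ=\sum_k'\hat\gamma(W_k)\{Y_k-\pi_k(\theta_n)\}$. The terms of $\psi^\circ$ are orthogonal, so Lemma 3 gives
$$
E(\hat\psi-\psi^\circ)^2\lesssim\epsilon^2,\qquad |E(\psi^\circ)^2-Es(\hat\gamma)|+|\sigma^2-Es(\hat\gamma)|\lesssim\epsilon. \tag{C.2}
$$
For a lower bound on $\sigma$, apply Lemma 4(ii) to the direction $(a,0)$. Since $\tilde\pi_k(1-\tilde\pi_k)\ge M^{-2}$ at active examinations,
$$
|a|^2/2\le E\sum\nolimits_k'\hat\gamma(W_k)\dot\pi_k[a,0]\lesssim\{Es(\hat\gamma)\}^{1/2}.
$$
Thus $1/\sigma\lesssim1$. As $|\hat\psi|\le M^2$, Hoeffding's inequality in the main sample gives $|\hat\sigma/\sigma-1|\lesssim\epsilon$. With (C.2) and Lemma 4(i), this proves the assertion about $\hat\sigma^2$.

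Now put $\xi_n^\circ=\sqrt{n'}(\bar\psi-E\hat\psi)/\sigma$. By (C.1) and the bound on $\hat\sigma/\sigma$, for all $0\le x\le1/r_n$,
$$
\{\xi_n^\circ>x+r_n\}\subset\{\xi_n>x\}\subset\{\xi_n^\circ>x-r_n\}. \tag{C.3}
$$

We use Cramér's theorem in the form that follows from Feller (1943, Theorem 1). Consider a sum of independent centered variables with total variance one, each bounded by $B$. Its tail probability at $y\ge0$ is
$$
\{1-\Phi(y)\}\big[1+O\{B(1+y)^3\}\big],
$$
with an absolute implied constant, provided that $B(1+y)^3$ is sufficiently small. For $-1\le y<0$, the Berry–Esseen theorem gives relative error $O(B)$.

Given the auxiliary data, $\xi_n^\circ$ is such a sum with $B\lesssim n^{-1/2}$. Uniformly in $0\le x\le1/r_n$, we have $B(2+x)^3=o\{(1+x)r_n\}$ and
$$
\frac{1-\Phi(x\pm r_n)}{1-\Phi(x)}=1+O\{(1+x)r_n\}.
$$
The exceptional events have probability $O\{\exp(-n^{1/3}/\log n)\}$, which is $o[r_n\{1-\Phi(1/r_n)\}]$. Taking probabilities in (C.3) proves the result for $\xi_n$. The same argument applies to $-\xi_n$. ∎

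### Proof of Theorem 2

For $\delta'>0$ and $y>0$,
$$
P_n(\sqrt n|\hat b_a-a^Tb_n|>y)\le P_n\Big\{|\xi_n|>y\sqrt{\frac{n'}{n(V+\delta')}}\Big\}+P_n(\hat\sigma^2>V+\delta').
$$
Theorem 1 therefore gives both upper bounds along every sequence $P_n\to P_0$. If either bound failed over the shrinking neighborhoods $\mathcal N_\delta$, a diagonal choice of laws would produce such a sequence violating it.

For the lower bounds, we may assume $V>0$. Cut each plan at the first nodes that are not $N$-regular at $\theta_0$, and call the resulting law $Q^N$. Plans are finite, so $Q^N\to Q_0$ in total variation. Fix $N$ such that $I_N$ is nonsingular and $\|Q^N-Q_0\|_{TV}\le\delta$. Put $v=I_N^{-1}a$ and $V_N=a^Tv=v^TI_Nv\ge V$.

Since $H_{0j}$ is injective, the functions $\phi_j\circ H_{0j}$ with $\phi_j$ bounded and Lipschitz are dense in $L_2$ of any finite measure on $(0,\infty)$. Choose them so that the expectation in (2.2) is below $(1+\delta')V_N$. For an interior point $b'$ of $\mathcal B$ close to $b_0$, consider the submodel with design $Q^N$ and parameters
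$$
b'+tv,\qquad H_{0j}+t\,\phi_j\circ H_{0j}\quad(j=1,2).
$$
For small $|t|$, it has increasing baselines and lies in $\mathcal N_\delta$. By the proof of Lemma 1, its leaf probabilities are bounded away from zero and have two bounded continuous derivatives in $t$. It is thus differentiable in quadratic mean. For $b'$ close enough to $b_0$, its Fisher information $\mathcal I$ at $t=0$ satisfies $0<\mathcal I\le(1+\delta')V_N$. The target has derivative $V_N$.

The local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11) bounds the risk in this submodel, for any bowl-shaped loss, below by that of a normal error with variance $V_N^2/\mathcal I\ge V/(1+\delta')$. Letting $\delta'\to0$ gives the first inequality.

For the second, put $t_n=(1+\delta')x_n/(V_N\sqrt n)$. An estimator cannot be within $x_n/\sqrt n$ of the targets at both $t_n$ and $-t_n$. One of the two error events therefore has probability at least $1/2$ at $t=0$. At $t=0$, the log likelihood ratio for either alternative has mean $-\{1+o(1)\}nt_n^2\mathcal I/2$ and variance $O(nt_n^2)$. By Chebyshev's inequality and a change of measure, that error event has probability at least
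$$
\tfrac14\exp\big[-\{1+o(1)\}nt_n^2\mathcal I/2\big]
$$
under its own alternative. Since $nt_n^2\mathcal I\le(1+\delta')^3x_n^2/V$, letting $\delta'\to0$ completes the proof. ∎

### Proof of Theorem 3

Under Condition 4, $V=a^TI^{-1}a$. Let $h$ be a fixed pair of step functions. Orthogonality of the residuals gives
$$
E\,\psi^\circ\dot\ell[v,h]=E\sum\nolimits_k'\hat\gamma(W_k)\dot\pi^0_k[v,h].
$$
By Lemmas 1(iii) and 3, replacing $\dot\pi_k^0$ by $\dot\pi_k$ changes the right side by $o_p(1)$. Lemma 4(ii) then shows that it converges in probability to $a^Tv$.

Step functions are dense in $L_2$ of the mean measure of the examination times. By Condition 4 and Lemma 1(i), $h\mapsto\dot\ell[0,h]$ is continuous on that space. Hence $\psi^*=a^TI^{-1}\ell^*$ is an $L_2$ limit of such scores, with $v=I^{-1}a$.

By (C.2) and Lemma 4(i), $E(\psi^\circ)^2\le V+o_p(1)$. We may therefore pass to the limit and obtain $E\psi^\circ\psi^*\to V$ in probability. It follows that
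$$
E(\psi^\circ-\psi^*)^2=E(\psi^\circ)^2-2E\psi^\circ\psi^*+V=o_p(1),
$$
and so $E(\hat\psi-\psi^*)^2=o_p(1)$.

Conditional on the auxiliary data, Chebyshev's inequality and (C.1) show that $\hat b_a-a^Tb_0$ equals the mean of $\psi^*$ over the main sample, up to $o_p(n^{-1/2})$. Since $n'/n\to1$, this mean may be replaced by $\mathbb P_n\psi^*$. Taking $a$ to be each coordinate vector proves the expansion. The same $L_2$ convergence and the law of large numbers give consistency of the sample covariance matrix. ∎
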